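\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\IR}{\mathbb{R}}
\newcommand{\mcR}{\mathscr{R}}
\newcommand{\mcA}{\mathscr{A}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf A short proof of a maximum principle for some non-smooth time optimal control problems, and a counterexample to its transversality condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} A theorem of Lou, Wen and Xu on time optimal control with a singularity at the target is revisited. The control set is compact, the dynamics are differentiable in the state with local bounds off the target, and trajectories exist until they reach the target. A short proof is given that, if the target can be reached, at least one optimal relaxed control satisfies Pontryagin's maximum principle. Under their growth condition and their two conditions on the state derivative, the state and the adjoint function are shown to have terminal limits. The remaining assertion of their theorem, the transversality condition, is shown to be false as stated. It is proved under additional assumptions, for instance when the state derivative is continuous, the target is smooth, and the derivatives tangential to the target are bounded.
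\end{quote}

\section{Introduction.}

Let $Q\subset\IR^n$ be a closed target set, let $\Omega=\IR^n\setminus Q$, and let the state be governed by
\begin{equation}\label{sys}
y'(t)=f(t,y(t),u(t)),\qquad y(0)=y_0,\qquad u(t)\in U.
\end{equation}
Both $f$ and its state derivative may be unbounded near $Q$. A trajectory \emph{reaches} $Q$ at time $w$ if it lies in $\Omega$ on $[0,w)$ and $\liminf_{t\to w^-}d(y(t),Q)=0$. The problem is to make $w$ as small as possible.

Such problems come from the control of blowup and quenching times, studied by Barron and Liu \cite{BL}, Lin and Wang \cite{LinWang} and Lin \cite{Lin}. Lou, Wen and Xu \cite{LWX} treated the general system \eqref{sys} with relaxed controls. They enlarged the target, applied the classical maximum principle to the enlarged problems, and passed to the limit. Lou and Wang \cite{LouWang} then handled a class of blowup problems by showing that initial pieces of an optimal trajectory solve regular problems. Their method needs a monotone or an autonomous system.

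We work under the following assumptions. As in \cite{LWX}, $f_y$ is the transposed Jacobian matrix.

\medskip
(S1) $U\subset\IR^m$ is non-empty and compact.

(S2) $Q$ is non-empty, closed and convex, and $y_0\in\Omega$.

(S3) $f$ is measurable in $t\ge0$, continuous in $(y,u)\in\Omega\times U$, and bounded on $[0,T]\times K\times U$ for each $T>0$ and each compact $K\subset\Omega$.

(S4) $f$ is differentiable in $y\in\Omega$, and $f_y$ is bounded on the same sets.

(S5) Each maximal solution in $\Omega$ of the relaxed system \eqref{rel} either exists for all $t\ge0$ or reaches $Q$.

\begin{Remark}\label{R1}
Our (S1)--(S4) follow from the assumptions with the same names in \cite{LWX}. There (S5) is treated as a consequence of (S3), which contains a bound $|f|\le L_E(|y|+1)$ on sets $E$ away from the target; see the proof of \cite[Lemma 2.2]{LWX}. If the sets $E=[0,T]\times\{d(y,Q)\ge\delta\}$ are allowed, (S5) does follow, by Gronwall's inequality.

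If only compact $E$ are allowed, (S5) cannot be omitted. Take $U=[0,1]$, $y_0=(0,1)$, $Q=\{y_1\ge2\}$ and $f=(u,\chi_{[0,1]}(t)uy_2^2)$. Then $y_2=1/(1-y_1)$ for $t\le1$, so a trajectory that reaches $Q$ has $y_1(1)<1$. The infimum of the arrival times is $2$, and no control, relaxed or not, attains it.
\end{Remark}

The main result of Lou, Wen and Xu is \cite[Theorem 2.6]{LWX}; we always refer to the arXiv text. When $Q$ can be reached, it makes three assertions.
\begin{itemize}
\item[(A)] Some optimal relaxed triple $(w^*,y^*,\sigma^*)$ satisfies the maximum principle with a nontrivial adjoint function $\psi^*$.
\item[(B)] Under the further conditions (S3$'$), (CE1) and (CE2), recalled in Section 2.3, $y^*$ and $\psi^*$ have limits at $w^*$.
\item[(C)] Under the same conditions, these limits satisfy
\begin{equation}\label{trans}
\ip{\psi^*(w^*),q-y^*(w^*)}\ge0,\qquad\forall\,q\in Q.
\end{equation}
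\end{itemize}
We prove (A) and (B) in full. We do not prove (C) as stated, because it is false: Theorem \ref{Tcounter} gives a counterexample. Theorem \ref{Ttrans} recovers it under additional assumptions, which include the continuity of $f_y$.

The proof of (A) rests on one observation: some optimal trajectory lies on the boundary of the reachable set at every time before $w^*$. Once it is selected, everything takes place along this single trajectory. Thus we need no maximum principle for problems with a terminal constraint, no passage to the limit in adjoint equations, and no equicontinuity up to the terminal time. In particular, (A) and (B) need no continuity of $f_y$, which (S4) does not provide and which is used tacitly to obtain \cite[(2.28)]{LWX}. Besides elementary facts on differential equations and convex sets, we use only the compactness of relaxed controls and Brouwer's fixed point theorem.

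Several ingredients are not new. The boundary property plays the role of the ``front part local optimality'' of \cite{LouWang}. That it propagates backward in time and implies the maximum principle is classical for regular systems, see \cite{LM}. The use of Brouwer's theorem for merely differentiable data goes back at least to Halkin \cite{Halkin}. The proof of (B) condenses the estimate of \cite{LWX} for the direction of the adjoint function. All these arguments are given in full below.

Section 2 contains the proof of (A) and (B). Section 3 gives the corrected transversality condition. Section 4 gives the counterexample to (C), and shows that ``some'' cannot be replaced by ``every'' in (A).

\section{The Relaxed Problem and Its Maximum Principle.}

Assumptions (S1)--(S5) are in force in this section and the next.

\subsection{Relaxed controls and their trajectories.}

Let $\mcR$ be the convex set of measurable maps $\sigma$ from $[0,+\infty)$ to the probability measures on $U$. We write $\sigma_k\to\sigma$ if
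$$
\int_0^T\!\!\int_U h(t,u)\,\sigma_k(t)(du)\,dt\to\int_0^T\!\!\int_U h(t,u)\,\sigma(t)(du)\,dt
$$
for all $T>0$ and $h\in L^1(0,T;C(U))$. Every sequence in $\mcR$ has a convergent subsequence, by \cite[Theorem IV.2.1]{Warga} and a diagonal argument in $T$. The relaxed system is
\begin{equation}\label{rel}
y'=F_\sigma(t,y)\equiv\int_U f(t,y,u)\,\sigma(t)(du),\qquad y(0)=y_0.
\end{equation}
On each set $[0,T]\times K$ as in (S3), $F_\sigma$ is bounded and Lipschitz in $y$, uniformly in $\sigma$. So \eqref{rel} has a unique maximal solution $y_\sigma:[0,\tau(\sigma))\to\Omega$, with $\tau(\sigma)>0$. By (S5), it reaches $Q$ exactly when $\tau(\sigma)<+\infty$. The triple $(\tau(\sigma),y_\sigma,\sigma)$ is then called \emph{admissible}. We assume from now on that an admissible triple exists.

\medskip
\textbf{Problem ($\mcR$).} Minimize $\tau(\sigma)$ over $\sigma\in\mcR$.

\begin{Lemma}\label{Lcont}
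If $\sigma_k\to\sigma$ and $T<\tau(\sigma)$, then $T<\tau(\sigma_k)$ for large $k$, and $y_{\sigma_k}\to y_\sigma$ uniformly on $[0,T]$.
\end{Lemma}

\begin{proof}
Choose $r>0$ such that the closed $r$-neighbourhood $K$ of $y_\sigma([0,T])$ lies in $\Omega$. Let $\Lambda$ be a Lipschitz constant of $f$ in $y$ on $[0,T]\times K\times U$. The functions
$$
e_k(t)=\int_0^t(F_{\sigma_k}-F_\sigma)(s,y_\sigma(s))\,ds
$$
are equi-Lipschitz and tend to $0$ pointwise, hence uniformly on $[0,T]$. As long as $y_{\sigma_k}$ stays in $K$, Gronwall's inequality gives $|y_{\sigma_k}-y_\sigma|\le e^{\Lambda T}\|e_k\|_\infty$. For large $k$ this is less than $r$, so $y_{\sigma_k}$ stays in $K$ up to time $T$.
\end{proof}

Thus $\tau$ is lower semicontinuous, and it attains its minimum $w^*\in(0,+\infty)$. For $T<w^*$, the lemma and the compactness of $\mcR$ also show that all trajectories stay in one compact subset of $\Omega$ during $[0,T]$, and that the reachable set
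$$
\mcA(T)=\{y_\sigma(T)\mid\sigma\in\mcR\}
$$
is compact.

\subsection{Selection of an optimal control.}

\begin{Lemma}\label{Lsel}
There is $\sigma^*\in\mcR$ such that $\tau(\sigma^*)=w^*$ and $y_{\sigma^*}(T)\in\partial\mcA(T)$ for all $T\in(0,w^*)$.
\end{Lemma}

\begin{proof}
Some trajectory reaches $Q$ at time $w^*$, so there are times $T_k\uparrow w^*$ with $d(\mcA(T_k),Q)\to0$. Choose $y_k=y_{\sigma_k}$ such that $y_k(T_k)$ is a point of $\mcA(T_k)$ nearest to $Q$. Passing to a subsequence, let $\sigma_k\to\sigma^*$. If $\tau(\sigma^*)>w^*$, Lemma \ref{Lcont} would give $y_{\sigma^*}(w^*)=\lim y_k(T_k)\in Q$, which is absurd. So $\tau(\sigma^*)=w^*$.

Fix $T<T_k$. There are points $x$ arbitrarily close to $y_k(T_k)$ that are nearer to $Q$, and so lie outside $\mcA(T_k)$. Solve $y'=F_{\sigma_k}(t,y)$ backward from $y(T_k)=x$. Then $y(T)\notin\mcA(T)$, since otherwise we could reach $x$ by steering to $y(T)$ and then using $\sigma_k$. Moreover, $y(T)\to y_k(T)$ as $x\to y_k(T_k)$. Hence $y_k(T)\in\partial\mcA(T)$. This set is closed, so it contains $\lim y_k(T)=y_{\sigma^*}(T)$.
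\end{proof}

\subsection{Maximum principle and terminal limits.}

By dominated convergence, $F_\sigma$ can be differentiated in $y$ under the integral sign. The matrix
$$
A_\sigma(t)=\int_U f_y(t,y_\sigma(t),u)\,\sigma(t)(du)
$$
is therefore a limit of measurable difference quotients, and it is locally bounded on $[0,w^*)$. An \emph{adjoint function} of $\sigma$ is a nontrivial solution of
\begin{equation}\label{adj}
\psi'(t)=-A_\sigma(t)\psi(t),\qquad t\in[0,w^*).
\end{equation}
It never vanishes. The maximum condition at time $t$ is
\begin{equation}\label{max}
\supp\sigma(t)\subseteq\Big\{u\in U\ \Big|\ \ip{\psi(t),f(t,y_\sigma(t),u)}=\max_{v\in U}\ip{\psi(t),f(t,y_\sigma(t),v)}\Big\}.
\end{equation}
It holds for a.e.\ $t\in[0,T]$ as soon as
\begin{equation}\label{int}
\int_0^T\ip{\psi(t),(F_\theta-F_\sigma)(t,y_\sigma(t))}dt\le0,\qquad\forall\,\theta\in\mcR.
\end{equation}
Indeed, take $\theta=\delta_v$ on an arbitrary measurable set and $\theta=\sigma$ elsewhere, with $v$ in a countable dense subset of $U$. This shows that, for a.e.\ $t$, the continuous function $\ip{\psi(t),f(t,y_\sigma(t),\cdot)}$ nowhere exceeds its $\sigma(t)$-average.

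\begin{Lemma}\label{Lbd}
If $0<T<w^*$ and $y_\sigma(T)\in\partial\mcA(T)$, then some adjoint function of $\sigma$ satisfies \eqref{int}.
\end{Lemma}

\begin{proof}
Write $y=y_\sigma$ and $A=A_\sigma$. For $\theta\in\mcR$, let $z_\theta$ solve
$$
z'=A^\top z+(F_\theta-F_\sigma)(t,y),\qquad z(0)=0.
$$
The integral in \eqref{int} equals $\ip{\psi(T),z_\theta(T)}$. The set $Z=\{z_\theta(T)\mid\theta\in\mcR\}$ is convex and contains $0$. So it suffices to show that $0$ is not interior to $Z$, and to take for $\psi(T)$ a nonzero outer normal to $Z$ at $0$.

We first check that, uniformly in $\theta$,
\begin{equation}\label{exp}
y_{\sigma+\ve(\theta-\sigma)}(T)=y(T)+\ve z_\theta(T)+o(\ve),\qquad\ve\to0^+.
\end{equation}
The difference $h=y_{\sigma+\ve(\theta-\sigma)}-y$ satisfies
$$
h'=\big[F_\sigma(t,y+h)-F_\sigma(t,y)\big]+\ve(F_\theta-F_\sigma)(t,y+h),\qquad h(0)=0.
$$
Hence $|h|\le C\ve$ with $C$ independent of $\theta$, and the last term is $\ve(F_\theta-F_\sigma)(t,y)+O(\ve^2)$. The bracket differs from $A^\top h$ by at most
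$$
\sup_{|x|\le C\ve}\big|F_\sigma(t,y+x)-F_\sigma(t,y)-A^\top x\big|,
$$
whose integral over $[0,T]$ is $o(\ve)$ by dominated convergence. Gronwall's inequality for $h-\ve z_\theta$ gives \eqref{exp}.

Suppose that $0$ is interior to $Z$. Choose $r>0$ and $\theta_i^\pm\in\mcR$ with $z_{\theta_i^\pm}(T)=\pm re_i$, where $e_1,\dots,e_n$ is the standard basis. For small $x\in\IR^n$, put $x_i^\pm=\max(\pm x_i,0)$ and
$$
\sigma^x=\sigma+\frac1r\sum_{i=1}^n\big[x_i^+(\theta_i^+-\sigma)+x_i^-(\theta_i^--\sigma)\big]\in\mcR,\qquad G(x)=y_{\sigma^x}(T)-y(T).
$$
Then $G$ is continuous by Lemma \ref{Lcont}, and $G(x)=x+o(|x|)$ by \eqref{exp} with $\ve=\sum|x_i|/r$. For small $\rho>0$ and any $|p|\le\rho/2$, the map $x\mapsto x-G(x)+p$ sends the ball $|x|\le\rho$ into itself. By Brouwer's theorem it has a fixed point, so $y(T)+p\in\mcA(T)$. This contradicts $y(T)\in\partial\mcA(T)$.
\end{proof}

The conditions of \cite{LWX} for the terminal limits are as follows. They are required for all $y\in\Omega$ and $u\in U$.

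\medskip
(S3$'$) For some $L>0$, $|f(t,y,u)|\le L(|y|+1)$ for all $t\ge0$.

(CE1) For some $\delta_1>0$, $f_y+f_y^\top$ is positive semi-definite whenever $t\ge0$ and $d(y,Q)\le\delta_1$.

(CE2) For each $\ve>0$ there are $C_\ve,\delta_\ve>0$ and finitely many sets $E_j\subset S^{n-1}$, with diameters at most $\ve$ and mutual distances at least $\ve$, such that
$$
|f_y(t,y,u)\xi|\le C_\ve\ip{f_y(t,y,u)\xi,\xi}+C_\ve
$$
whenever $\xi\in S^{n-1}\setminus\bigcup_jE_j$, $0\le t\le1/\ve$, $|y|\le1/\ve$ and $d(y,Q)\le\delta_\ve$.

\begin{Theorem}\label{Tmain}
Let {\rm(S1)--(S5)} hold, and suppose that an admissible relaxed triple exists.
\begin{enumerate}
\item[\rm(i)] Problem $(\mcR)$ has an optimal triple $(w^*,y^*,\sigma^*)$ with an adjoint function $\psi^*$ such that \eqref{max} holds for a.e.\ $t\in[0,w^*)$.
\item[\rm(ii)] If {\rm(S3$'$)}, {\rm(CE1)} and {\rm(CE2)} also hold, then $y^*(t)$ and $\psi^*(t)$ converge as $t\uparrow w^*$. The same is true of every trajectory and each of its adjoint functions.
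\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Take $\sigma^*$ from Lemma \ref{Lsel}. For $0<T<w^*$, consider the set of unit vectors $\psi(0)$ for which the corresponding adjoint function of $\sigma^*$ satisfies \eqref{int}. These sets are compact, they decrease as $T$ increases, and they are non-empty by Lemma \ref{Lbd}. Choose $\psi^*(0)$ in their intersection.

(ii) By (S3$'$) and Gronwall's inequality, there is $M$ such that $|y_\sigma|\le M$ and $|y_\sigma'|\le M$ on $[0,w^*)$ for all $\sigma$. So $y_\sigma$ converges. In what follows, $t\le w^*$, $y\in\Omega$, $|y|\le M$ and $|\xi|=1$. Using (CE1) near $Q$ and (S4) away from $Q$, choose $N>0$ with $\ip{f_y\xi,\xi}+N\ge1$. In the same way, for small $\ve>0$, (CE2) and (S4) give $C=C(\ve)$ with
$$
|f_y\xi|\le C\big(\ip{f_y\xi,\xi}+N\big),\qquad\xi\notin E\equiv\textstyle\bigcup_jE_j.
$$
We may take the $E_j$ closed. For an adjoint function $\psi$ of $\sigma$, put
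$$
\xi(t)=\frac{\psi(t)}{|\psi(t)|},\qquad\ell(t)=Nt-\log|\psi(t)|.
$$
Then $\ell'=\ip{A_\sigma\xi,\xi}+N\ge1$. Since $-\xi'$ is the component of $A_\sigma\xi$ orthogonal to $\xi$, we have $|\xi'|\le C\ell'$ at almost all times when $\xi\notin E$. It follows that, for $s<t<w^*$,
\begin{equation}\label{rot}
\ell(t)-\ell(s)<\ve/C\quad\Longrightarrow\quad|\xi(t)-\xi(s)|\le2\ve.
\end{equation}
Indeed, during $[s,t]$ the curve $\xi$ travels a length less than $\ve$ outside $E$. So it meets at most one $E_j$, and its first and last points in that set are at most $\ve$ apart.

If the increasing function $\ell$ is unbounded, then $\psi(t)\to0$. If it is bounded, then $|\psi|$ converges, and so does $\xi$ by \eqref{rot} and Cauchy's criterion.
\end{proof}

\begin{Remark}
The convexity of $Q$ was not used in this section.
\end{Remark}

\section{Transversality under Additional Assumptions.}

We now suppose that the hypotheses of Theorem \ref{Tmain}(ii) hold, and that $f_y$ is continuous in $(y,u)\in\Omega\times U$. Let $\pi$ be the nearest point projection onto $Q$. The following condition says that the singularity of $f$ is essentially normal to the target.

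\medskip
(CE3) $Q$ is an affine subspace, or has non-empty interior and a $C^2$ boundary. Moreover, with $P(y)$ the orthogonal projection onto the tangent space of $\partial Q$ at $\pi(y)$, there is $\beta\in L^1(0,w^*)$ such that
$$
|P(y_\sigma(t))f_y(t,y_\sigma(t),u)|\le\beta(t),\qquad\forall\,\sigma\in\mcR,\ u\in U,\ t\in[0,w^*).
$$
The inequality holds, for example, if $Pf_y$ is bounded on bounded sets.

\medskip
Take $T_k$, $\sigma_k$, $y_k$ and $\sigma^*$ from the proof of Lemma \ref{Lsel}, and put $y^*=y_{\sigma^*}$. Let $\psi_k$ be the adjoint function of $\sigma_k$ such that $|\psi_k(0)|=1$ and $\psi_k(T_k)$ is a positive multiple of $\pi(y_k(T_k))-y_k(T_k)$. Pass to a subsequence along which $\psi_k(0)$ converges. Let $\psi^*$ be the adjoint function of $\sigma^*$ starting from the limit.

\begin{Theorem}\label{Ttrans}
Under the hypotheses of Theorem {\rm\ref{Tmain}(ii)}, let $f_y$ be continuous in $(y,u)$. Then $(\sigma^*,\psi^*)$ satisfies \eqref{max} a.e.\ on $[0,w^*)$. It also satisfies \eqref{trans} in each of the following cases:
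\begin{enumerate}
\item[\rm(a)] {\rm(CE3)} holds;
\item[\rm(b)] $|\psi_k(T_k)|\to|\psi^*(w^*)|$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The control $\sigma_k$ minimizes $|y_\sigma(T_k)-\pi(y_k(T_k))|$ over $\mcR$. By \eqref{exp}, the pair $(\sigma_k,\psi_k)$ satisfies \eqref{int} for $T=T_k$, and hence for all $T\le T_k$. Fix $T<w^*$. By Lemma \ref{Lcont} and the continuity of $f_y$, the matrices $A_{\sigma_k}$ converge to $A_{\sigma^*}$ weakly-$*$ in $L^\infty(0,T)$. The Arzel\`a--Ascoli theorem and uniqueness for \eqref{adj} then give $\psi_k\to\psi^*$ uniformly on $[0,T]$. So \eqref{int} passes to the limit, and \eqref{max} follows.

Define $\xi_k,\ell_k$ and $\xi^*,\ell^*$ from $\psi_k$ and $\psi^*$ as in the proof of Theorem \ref{Tmain}.

(a) The functions $P(y_k(\cdot))$ have a common Lipschitz constant $C_1$. Hence $P(y_k)\psi_k$ has derivative bounded by $(C_1+\beta)|\psi_k|$, and it vanishes at $T_k$. Since $\ell_k$ increases, $|\psi_k(t)|\le e^{Nw^*}|\psi_k(s)|$ for $s\le t$. Therefore
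$$
|P(y_k(s))\xi_k(s)|\le\gamma(s)\equiv e^{Nw^*}\int_s^{w^*}(C_1+\beta)\,dt,\qquad s\le T_k.
$$
Letting $k\to\infty$ and then $s\uparrow w^*$, we see that $\psi^*(w^*)$ is normal to $\partial Q$ at $y^*(w^*)$. For affine $Q$, this is \eqref{trans}.

Otherwise, let $\nu(y)$ be the inner unit normal at $\pi(y)$. If $\gamma(s)<1$, then $\ip{\xi_k,\nu(y_k)}$ has no zero on $[s,T_k]$. It equals $1$ at $T_k$, so it is positive at $s$. The same two limits show that $\psi^*(w^*)$ is a non-negative multiple of the inner normal, which is \eqref{trans}.

(b) We may assume $\psi^*(w^*)\ne0$. Then $\ell_k(T_k)-\ell_k(s)\to\ell^*(w^*)-\ell^*(s)$, which is less than $\ve/C$ for $s$ near $w^*$. For such $s$, \eqref{rot} gives $|\xi_k(T_k)-\xi_k(s)|\le2\ve$ when $k$ is large. Hence $\xi_k(T_k)\to\xi^*(w^*)$. Also $y_k(T_k)\to y^*(w^*)$, because the $y_k$ are equi-Lipschitz. By convexity, $\ip{\xi_k(T_k),q-y_k(T_k)}\ge0$ for $q\in Q$, and \eqref{trans} follows in the limit.
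\end{proof}

\begin{Remark}
Condition (b) locates the gap in \cite{LWX}. Its counterpart there, (2.36), is deduced from the bound (2.35) on the derivatives of the squared norms of the adjoint functions. That bound is one-sided, so it does not give equicontinuity: the norms may drop sharply just before the terminal time.
\end{Remark}

\section{Two Particular Systems.}

In the first example, the field changes abruptly across a thin cusp whose tip lies on $\partial Q$. Trajectories that cross the cusp are pushed away from $Q$, so the best one must aim at the tip.

\medskip
\noindent\textbf{Example 1.} Fix a smooth convex function $g$ on $\IR$ with $g(z)=0$ for $z\le-1$ and $g(z)=3z$ for $z\ge1$. For instance, mollify $3\max(z,0)$ with an even non-negative kernel supported in $[-1,1]$. Put
$$
\phi(y)=y_2^2\,g(y_1/y_2^2)\quad(y_2\ne0),\qquad\phi(y_1,0)=3\max(y_1,0).
$$
Then $\phi=0$ where $y_1\le-y_2^2$, and $\phi=3y_1$ where $y_1\ge y_2^2$. So $\phi$ is smooth on $\IR^2\setminus\{0\}$. With $a=(1,2)$, $b=(3,5)$ and $w_0=1/100$, let
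$$
f(t,y,u)=u+\nabla\phi(y),\qquad U=\{a,b\},\qquad Q=\{y_2\ge y_1\},\qquad y_0=-w_0a.
$$

\begin{Theorem}\label{Tcounter}
Example 1 satisfies {\rm(S1)--(S5)}, {\rm(S3$'$)}, {\rm(CE1)} and {\rm(CE2)}, and its target can be reached. However, no optimal relaxed triple has an adjoint function satisfying both \eqref{max} a.e.\ and \eqref{trans}.
\end{Theorem}

\begin{proof}
\textbf{I. The assumptions.} Let $\kappa(z)=g(z)-zg'(z)$. It vanishes for $|z|\ge1$, and $\kappa'=-zg''$. Hence $0\le\kappa\le g(0)\le3/2$. Also $0\le g'\le3$. With $z=y_1/y_2^2$ and $\mu=(1,-2y_2z)^\top$, we have
\begin{equation}\label{hess}
\nabla\phi=\big(g'(z),\,2y_2\kappa(z)\big),\qquad
f_y=\frac{g''(z)}{y_2^2}\,\mu\mu^\top+2\kappa(z)\,e_2e_2^\top .
\end{equation}
Outside the cusp $|y_1|<y_2^2$, we have $f_y=0$. Thus $|f|\le9+3|y|$, and $f_y$ is positive semi-definite and bounded outside each neighbourhood of the point $0\in Q$. This gives (S3$'$), (CE1) and (S1)--(S5). The versions of (S3) and (S4) in \cite{LWX} hold as well, under either reading in Remark \ref{R1}.

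For (CE2) with $\ve\ge2$, take $E_1=S^1$. For $\ve<2$, take the two arcs of $\{\xi\in S^1\mid|\xi_1|\le\eta\}$. Their diameter is $2\eta$ and their distance is $2\sqrt{1-\eta^2}$, so they qualify for small $\eta>0$. Let $|\xi_1|>\eta$ and $|z|\le1$. If $|y_2|\le\eta/4$, then $|\mu|\le2$ and $|\ip{\mu,\xi}|\ge\eta/2$, so
$$
|\mu\mu^\top\xi|\le\frac4\eta\ip{\mu\mu^\top\xi,\xi}.
$$
By \eqref{hess}, $|f_y\xi|\le(4/\eta)\ip{f_y\xi,\xi}+3$. On $|y_2|\ge\eta/4$, $f_y$ is bounded. So (CE2) holds.

\textbf{II. The optimal triple.} The segment $y^*(t)=(t-w_0)a$, $0\le t<w_0$, lies in $\Omega$ and in the open set $y_1<-y_2^2$, where $\phi=0$. So it is the trajectory of $u\equiv a$, and it reaches $Q$ at the origin at time $w_0$.

Let $(w,y,\sigma)$ be any admissible relaxed triple with $w\le w_0$, and put $\lambda(t)=\sigma(t)(\{b\})\in[0,1]$. The bound on $f$ gives $|y|<1/2$ on $[0,w]$, and $y(w)=(c,c)$ for some $c$. If $c>0$, then $y_1>y_2^2$ for $t$ near $w$, and there
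$$
(y_1-y_2)'=2-\lambda>0.
$$
This is impossible, because $y_1-y_2$ is positive and tends to $0$. So $c\le0$. Next, $y_2'\ge2-3|y_2|>0$, so $y_2\le c\le0$ throughout. Therefore
$$
(2y_1-y_2)'=\lambda+2g'-2y_2\kappa\ge\lambda\ge0.
$$
The function $2y_1-y_2$ starts at $0$ and ends at $c\le0$. Hence $\lambda=0$ a.e., so $y=y^*$ and $w=w_0$. Thus $(w_0,y^*,\delta_a)$ is the only optimal relaxed triple, up to the values of the control on a null set and after $w_0$.

\textbf{III. Failure of transversality.} Along $y^*$ we have $f_y=0$, so every adjoint function is a nonzero constant $\psi$. Since $y^*(w_0)=0$, condition \eqref{trans} forces $\psi=r(-1,1)$ with $r>0$. Then $\ip{\psi,b}=2r>r=\ip{\psi,a}$, so \eqref{max} fails for a.e.\ $t$.
\end{proof}

In \cite[Remark 2.5]{LWX}, the maximum principle is expected to hold for every optimal relaxed triple. The second example shows that this fails under (S1)--(S5), so a selection such as Lemma \ref{Lsel} is needed.

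\medskip
\noindent\textbf{Example 2.} Let $n=1$, $Q=(-\infty,0]$, $y_0=1$ and $U=[-1,1]$. Choose $\alpha,\zeta\in C_c^\infty(\IR)$ with $\alpha(z)=z$ on $[1/2,2]$, $\supp\zeta\subset[1/2,2]$ and $\zeta(1)=1$. Put $f=0$ for $t\ge1$, and
$$
f(t,y,u)=-\alpha(z)+(1-t)\zeta(z)u,\qquad z=\frac{y}{1-t},\qquad t<1.
$$
Both $f$ and $yf_y$ are bounded, so (S1)--(S5) hold. Along a relaxed trajectory, $z(0)=1$, and $z'=\zeta(z)\int_Uu\,\sigma(t)(du)$ while $z\in[1/2,2]$. As $\zeta$ vanishes at both ends, $z$ never leaves this interval. Hence every trajectory reaches $Q$ at time $1$, and every control is optimal. For $u\equiv0$ we get $z\equiv1$ and $f(t,y(t),v)=-1+(1-t)v$. Since an adjoint function never vanishes, $v=0$ does not maximize $\psi(t)f(t,y(t),v)$ at any $t<1$.

\end{document}
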